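# Minimal Feedforward Estimators for Optimal Resource Allocation With Time-Varying Convex Cost Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—With quadratic costs, a time-varying optimal allocation can be read off from a few tracked network averages. This article determines how many averages are needed for the costs $a_i(t)f(x)+c_i(t)x$, where $f$ is smooth, $f''>0$, and $f'$ is onto. The averaged signals may come from smooth finite-dimensional filters of any order, driven by time, local data, and earlier averages, provided that the averages form no loop. For $N$ agents, the least number of averages that allows eventually exact tracking, for every bound on the coefficients, equals a dimension $r$ computed from $f$ whenever $N\ge 2r$. If $r=\infty$, it grows linearly with $N$. The lower bound also holds for asymptotic tracking by time-invariant finite-dimensional designs with bounded states. For uniformly strongly convex $f$ and nonidentical weights $a_i$, only quadratic costs have finite $r$. Identical weights admit one further family, whose simplest member is given by Kepler's equation and has $r=3$. Constant costs need only one average, so the obstruction is due to time variation.**

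***Index Terms*—Distributed average tracking, lower bounds, resource allocation, time-varying cost functions, zero dynamics.**

## I. Introduction

When the costs in a resource allocation problem change with time, the agents have to follow a moving optimum. The prediction–correction method [2] does this with global information. Distributed average tracking [3] can supply such information exactly after a finite time, and it underlies the estimator-based algorithms in [1], [4], and [5].

Wang, Sun, and Ren [1] treat two classes of quadratic costs: those with identical time-varying Hessians, and those with nonidentical constant Hessians. Their estimator is *feedforward*, in that its inputs are computed from the local cost coefficients alone. Its gains can therefore be set from bounds on the data. For more general costs, [4] and [5] feed the current iterate into the estimators, and the gain conditions then involve the closed-loop trajectory.

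This raises the question of what is special about the costs in [1]. Which costs can be tracked by a feedforward estimator, and with how many averages? The competing designs are numerous. One average may decide what the next one measures, and the agents may use derivatives, filters, and clocks to multiplex several quantities into one signal.

We answer the question for one resource and the costs $a_i(t)f(x)+c_i(t)x$ with smooth $f$. Among smooth finite-dimensional feedforward designs, the least number of averages for exact tracking lies between $\min\{r,\lfloor N/2\rfloor\}$ and $\min\{r,2N\}$. Here $r$ is the dimension of the space spanned by the sensitivities of an agent's supply curve. We consider identical, constant, and freely varying weights $a_i$. Among these cases, and for $N\ge4$, a single average suffices exactly for the two classes of [1]. Adding an arbitrarily small quartic term to the cost raises the number to at least $\lfloor N/2\rfloor$.

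*Comparison with the literature:* The algorithms in [1], [4], and [5] come with sufficient conditions only. Finite-dimensional spans are known to govern one-round aggregation of constant data in statistics [6] and economics [7]; see [8] for related results on means. The closest lower bounds are those of Abelson [9] and of Luo and Tsitsiklis [10]. In [10], two processors exchanging differentiable messages need $n$ real numbers to find a root of the sum of two polynomials with $n$ coefficients each. These results count real numbers that describe constant data. A tracker delivers a whole function of time, so they do not apply, and for constant costs one tracker is indeed enough (Remark 2). Our proof instead constructs motions of the costs that are invisible to every average but move the optimum. It uses the classical ideas behind nonlinear inversion [11] and accessibility [12]. The new step is an alternation between two groups of agents. We know of no earlier bound of this kind for encoders with memory.

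## II. Preliminaries

### A. Notation and Graph Theory

There are $N\ge2$ agents on a fixed connected undirected graph, and $N_i$ is the set of neighbors of agent $i$. Smooth means $C^\infty$. A function is *flat* at a point if it vanishes there with all its derivatives. The *jet* of a trajectory of a control system at time $t$ consists of the state and all derivatives of the inputs at $t$. Jets carry the product topology, so a basic open set restricts only finitely many derivatives. Discontinuous equations are understood in the sense of Filippov.

### B. Average Tracking and Auxiliary Lemmas

A *tracker* with inputs $v_i$ is the system of [3],
$$\dot\eta_i=\gamma\sum_{l\in N_i}\operatorname{sign}(\omega_l-\omega_i),\qquad \omega_i=\eta_i+v_i,\qquad \eta_i(0)=0. \tag{1}$$

*Lemma 1 (cf. [3]):* If $|\dot v_i|\le\Lambda$ and $\gamma>N\Lambda$, then $\omega_i=\frac1N\sum_l v_l$ for all $i$ after a time bounded in terms of $v(0)$, $\gamma$, $\Lambda$, and $N$.

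*Proof:* The sum of the $\eta_i$ stays zero. Let $e_i=\omega_i-\frac1N\sum_l v_l$ and $R=\max_i e_i-\min_i e_i$. Then $|e_i|\le R$, and by connectedness the sum of $|e_i-e_l|$ over the edges is at least $R$. Hence $\frac{d}{dt}\frac12\|e\|_2^2\le-(\gamma-N\Lambda)R\le-(\gamma-N\Lambda)\|e\|_2/\sqrt N$. ∎

The next lemma says that, generically, $j$ outputs cannot detect every motion of more than $j$ inputs.

*Lemma 2:* Consider a smooth system $\dot\xi=F(\xi,u,\bar w)$ with smooth outputs $h_1(\xi),\dots,h_j(\xi)$. Here $u\in\mathbb R^q$ with $q>j$, and $\bar w$ lists finitely many derivatives of a further input $w$. Every nonempty open set of jets contains a nonempty open set $O$ with the following property.

Let a trajectory have its jet in $O$ throughout $[t_0,t_1]$, and let $\chi$ be smooth and flat at $t_0$. Then the trajectory is the member $\sigma=0$ of a family of trajectories on $[t_0,t_1]$, smooth in $(t,\sigma)$, such that:

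1. all members have the same $w$, the same outputs, and the same jet at $t_0$;
2. one component of $u$ is changed by exactly $\sigma\chi$.

*Proof:* See Appendix A. ∎

A system need not be able to reach generic states, so we first restrict it to states that it can reach.

*Lemma 3:* Consider a smooth system $\dot\xi=F_0(\xi)+Bu$ with $B$ constant, in which one coordinate of $\xi$ is time. Fix $\xi(t_s)$ and $\delta>0$. Let $\mathcal U$ be the set of smooth inputs on $[t_s,t_s+1]$ that vanish near $t_s$ and satisfy $\|u\|_\infty<\delta$, and assume that the corresponding solutions exist. Then there is a submanifold $M$ such that:

1. $F_0$ and the columns of $B$ are tangent to $M$;
2. for every nonempty open set of jets of the system restricted to $M$, with $\|u\|_\infty<\delta$, some input in $\mathcal U$ keeps the jet in that set throughout an interval $[t_0,t_1]\subset(t_s,t_s+1)$.

*Proof:* See Appendix B. ∎

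*Lemma 4 (classical, cf. [13]):* Let a set of smooth functions on $\mathbb R$ span a translation-invariant space $V$. If $\dim V\ge n$, then some $n$ of these functions have a nonzero Wronskian at $0$. If $\dim V<\infty$, then all members of $V$ solve one linear differential equation with constant coefficients, and so are exponential polynomials.

*Proof:* Suppose that the map $g\mapsto(g(0),\dots,g^{(n-1)}(0))$ from $V$ to $\mathbb R^n$ is not onto. Then a nontrivial relation $\sum_{l<n}\beta_lg^{(l)}(0)=0$ holds on $V$. By translation it holds at every point, so $\dim V<n$. This gives the first claim, and $n=\dim V+1$ gives the second. ∎

### C. Problem Formulation

Let $f$ be smooth, with $f''>0$ and $f'(\mathbb R)=\mathbb R$, and put $s=(f')^{-1}$. The agents must track
$$x^*(t)=\operatorname*{argmin}_x\sum_{i=1}^N\big(a_i(t)f(x_i)+c_i(t)x_i\big)\quad\text{s.t.}\quad\sum_{i=1}^Nx_i=b, \tag{2}$$
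where $f$, $N$, and $b$ are known to all. The choice $f(x)=x^2/2$ gives the costs of [1]. The optimum is described by a price $p^*$, the negative of the Lagrange multiplier:
$$x_i^*=s\Big(\frac{p^*-c_i}{a_i}\Big),\qquad\sum_{i=1}^Ns\Big(\frac{p^*-c_i}{a_i}\Big)=b. \tag{3}$$
We call $s((p-c_i)/a_i)$ the *supply* of agent $i$ at price $p$.

Fix $0<a_-<1<a_+$, $D>0$, and an integer $m\ge1$. The coefficients are *admissible* for the bound $C$ if they are smooth, $a_i\in(a_-,a_+)$, $|c_i|<C$, and their derivatives of orders $1,\dots,m$ are bounded by $D$. Since some $x_i^*$ is at least $b/N$ and some is at most $b/N$, we have $|p^*|<P:=C+a_+|f'(b/N)|$.

The $c_i(t)$ are always private and time varying. We distinguish three cases for the weights, each with a space of functions of $p$. In the table, $c$ ranges over $\mathbb R$ and $a$ over $(a_-,a_+)$.

| Case | Weights | Space $V$ is spanned by |
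|---|---|---|
| 1 | identical, $a_i=a(t)$ | $s'(p-c)$ |
| 2 | nonidentical, constant | $s'\big(\frac{p-c}a\big)$ |
| 3 | nonidentical, time varying | $s'\big(\frac{p-c}a\big)$ and $\frac{p-c}a\,s'\big(\frac{p-c}a\big)$ |

Let $r=\dim V$, which may be infinite. Each $V$ is translation invariant.

*Lemma 5:* In Case 1, $r<\infty$ if and only if $s'$ is an exponential polynomial. In Cases 2 and 3, $r<\infty$ if and only if $s$ is a polynomial. If $s$ has degree $d$, then $r=d$ in Cases 1 and 2, and $r=d+1$ in Case 3.

*Proof:* The first claim follows from Lemma 4. If $r<\infty$ in Case 2 or 3, all the functions $s'(p/a)$ solve one equation with finitely many characteristic roots. A nonzero exponent $\lambda$ of $s'$ would make $\lambda/a$ such a root for every $a$, which is impossible. Finally, the translates of a polynomial span all polynomials of at most its degree. ∎

*Definition 1:* Let $\pi_i$ list $a_i$, $c_i$, and finitely many of their derivatives. A *cascade with $k$ trackers* consists of *encoders*
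$$\begin{aligned}\dot z_{ij}&=F_{ij}(t,z_{ij},\pi_i,y_1,\dots,y_{j-1}),\\ v_{ij}&=H_{ij}(t,z_{ij},\pi_i,y_1,\dots,y_{j-1}),\qquad y_j=\frac1N\sum_{i=1}^Nv_{ij},\end{aligned}\tag{4}$$
for $j=1,\dots,k$, together with *readouts* $\hat x_i$. The states $z_{ij}$ have any finite dimension and given initial values. The maps $F_{ij}$ and $H_{ij}$ are smooth, and solutions exist for all admissible coefficients. The readout $\hat x_i(t)$ is an arbitrary function of the history of $a_i,c_i,y_1,\dots,y_k$ on $[0,t]$.

The cascade *tracks exactly* if, for all admissible coefficients, $\hat x(t)=x^*(t)$ for all sufficiently large $t$. Let $K$ be the least $k$ such that, for every $C$, some cascade with $k$ trackers tracks exactly.

The estimator in Section III-B of [1] has the form (4), with $k=2$ and no encoder states. Definition 1 provides the averages without a transient. Remark 1 explains why real trackers do no better.

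## III. Main Results

### A. Distributed Tracking With $r$ Averages

Suppose that $r<\infty$. Each agent will reconstruct the mean supply
$$S(p,t)=\frac1N\sum_{i=1}^N s\Big(\frac{p-c_i(t)}{a_i(t)}\Big).$$
Below, $\omega_{ij}$ is the output at agent $i$ of a tracker (1) with inputs $v_{ij}$.

*1) Identical Weights:* Choose points $q_1,\dots,q_r$ and a basis $\ell_1,\dots,\ell_r$ of $V$ with $\ell_j(q_l)=1$ for $j=l$ and $\ell_j(q_l)=0$ otherwise. Set
$$v_{ij}=s\Big(q_j-\frac{c_i}a\Big)-s(q_j),\qquad\hat S_i(p)=s\Big(\frac pa\Big)+\sum_{j=1}^r\omega_{ij}\,\ell_j\Big(\frac pa\Big). \tag{5}$$

*2) Nonidentical Weights:* Here $s$ is a polynomial of some degree $d$. Define $v_{ij}$ and $\hat S_i$ by
$$s\Big(\frac{p-c_i}{a_i}\Big)=\sum_{j=0}^dv_{ij}p^j,\qquad\hat S_i(p)=\sum_{j=0}^d\omega_{ij}p^j. \tag{6}$$
Case 3 uses $d+1$ trackers. In Case 2, $v_{id}$ is constant and needs no tracker of its own. The tracker for $v_{i0}$ is first fed $v_{id}$ until it has settled, and its output is stored as $\omega_{id}$. Its input is then moved smoothly to $v_{i0}$ over one unit of time.

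In all cases, let $\hat p_i$ be the smallest solution of $\hat S_i(p)=b/N$ in $[-P,P]$, or $0$ if there is none. Put $\hat x_i=s((\hat p_i-c_i)/a_i)$.

*Theorem 1:* If $r<\infty$, there are $\gamma$ and $T$ such that this algorithm, which uses $r$ trackers, gives $\hat x(t)=x^*(t)$ for all $t\ge T$ and all admissible coefficients.

*Proof:* The tracker inputs and their first derivatives are bounded uniformly over admissible coefficients. By Lemma 1, for large $\gamma$ all trackers are exact after a uniform time. Then $\hat S_i=S$ in (6).

For (5), observe that $s(q-c)-s(q)=-\int_0^cs'(q-\mu)\,d\mu$. As a function of $q$, this belongs to the finite-dimensional space $V$, so it is reproduced by interpolation at $q_1,\dots,q_r$. Hence $\hat S_i=S$ again.

Since $S$ is strictly increasing in $p$, (3) gives $\hat p_i=p^*$. ∎

### B. Motions That No Cascade Can Detect

Given constant coefficients, called the *rest profile*, an *excursion* is an admissible signal on an interval of length two that equals the rest profile near both ends. Any concatenation of excursions is admissible.

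*Theorem 2:* Let $k<r$ and $N\ge2k+2$. There is a rest profile with the following property whenever $C$ exceeds all its values $|c_i|$.

Take any encoders (4) with $k$ trackers, any time $t_s$, and any encoder state at $t_s$ from which solutions exist for all excursions. Then there are two excursions starting at $t_s$, and a time $t_1\in(t_s,t_s+1)$, such that:

1. the coefficients of agent $N$ stay at rest in both;
2. $y_1,\dots,y_k$ are the same for both on $[t_s,t_1]$;
3. the two values of $x_N^*(t_1)$ are different.

*Proof:* *Step 1: the rest profile.* By Lemma 4, some $k+1$ of the functions spanning $V$ have a nonzero Wronskian at $0$. Number them so that the first does not vanish at $0$. Up to a nonzero factor, each is the derivative of a supply $s((p-c)/a)$ at some pair $(a,c)$, with respect to $c$ or, only in Case 3, with respect to $a$. We call such a pair, together with the designated coefficient, a *type*.

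Form a group $G_0$ with one agent of each of the $k+1$ types, and a disjoint group $G_1$ with one agent of each of the first $k$ types. Agent $N$ belongs to neither. The agents outside the groups have $a_i=1$ and $c_i=0$, except that $c_N$ is chosen so that $p^*=0$. This is possible because $s$ is onto.

Only the designated coefficients $\theta_i$ of the agents in $G_0\cup G_1$ will move. Let $\theta^\circ$ be their rest values, and let $\phi_i(p,\theta_i)$ be the derivative of the supply of agent $i$ with respect to $\theta_i$. By continuity of the Wronskian, there are an open interval $I\ni0$ and $\delta>0$ such that the following hold whenever $\|\theta-\theta^\circ\|_\infty<\delta$:

- $p^*\in I$;
- $\phi_i(\cdot,\theta_i)$ has no zero in $I$ for agents of the first type;
- within each group, the functions $\phi_i(\cdot,\theta_i)$ are linearly independent on every subinterval of $I$.

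Differentiating (3) along a variation $\partial\theta$ gives
$$\partial p^*=-\frac{\sum_{i\in G_0\cup G_1}\phi_i(p^*,\theta_i)\,\partial\theta_i}{\sum_{i=1}^Na_i^{-1}s'\big((p^*-c_i)/a_i\big)}. \tag{7}$$

For $j=0,\dots,k$, let $A_j$ consist of the agents of the first $j+1$ types, taken from $G_0$ if $k-j$ is even and from $G_1$ otherwise. Thus $|A_j|=j+1$ and $A_{j-1}\cap A_j=\emptyset$.

*Step 2: a regular trajectory.* Let $n_0\ge m$ bound the orders of the derivatives in the $\pi_i$. Take $u=\theta^{(n_0+1)}$ as the input. Let the state $\xi$ consist of $t$, all $z_{ij}$, and $\theta,\dots,\theta^{(n_0)}$, with $\theta$ initially at rest. Since (4) is triangular, each $y_j$ is a smooth function of $\xi$, and the system has the form in Lemma 3.

Inputs in $\mathcal U$ keep $\|\theta-\theta^\circ\|_\infty<\delta$. After decreasing $\delta$, each of them also extends to an excursion. To see this, continue $u$ to $[t_s,t_s+2]$ with the same bound, and multiply $\theta-\theta^\circ$ by a fixed cutoff that equals one on $[t_s,t_s+1]$ and vanishes near $t_s+2$.

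Restrict the system to a chart of the manifold $M$ of Lemma 3. For $j=0,\dots,k$ in turn, apply Lemma 2 to the outputs $y_1,\dots,y_j$. The inputs of $A_j$ play the role of $u$ there, and the other inputs play the role of $w$. Choosing each open set inside the previous one gives a single set $O$ that works for all $j$.

By Lemma 3, some input in $\mathcal U$ keeps the jet in $O$ on an interval $[t_0,t_1]$. Call a trajectory on $[t_s,t_1]$ *regular* if its input is the restriction of one in $\mathcal U$ and its jet lies in $O$ on $[t_0,t_1]$. Because $M$ is invariant, regularity persists for small parameter values in any smooth family that changes the input only after $t_0$.

Choose $\chi$ flat at $t_0$ and positive after $t_0$. Lemma 2 now gives the following fact.

(∗) Through every regular trajectory, and for every $j$, there passes a smooth family $\theta^\tau$ that changes only the agents in $A_j$, changes them only after $t_0$, and leaves $y_1,\dots,y_j$ unchanged. Moreover, the vector $\rho=\partial_\tau\theta^\tau(t_1)|_{\tau=0}$ is nonzero.

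Indeed, one component of $\rho$ is an iterated integral of $\chi$.

*Step 3: alternation between the groups.* We prove the following claim by induction on $j$.

*Claim:* Through some regular trajectory there passes a family as in (∗) for which $\partial_\tau p^*(t_1)\ne0$ at $\tau=0$.

For $j=0$, one agent of the first type moves, and the claim follows from (7).

Let $j\ge1$. Let $\theta^\sigma$ be the family given by the claim for $j-1$, passing through the regular trajectory $\theta$. Let $\tilde\theta^\tau$ be a family through the same $\theta$, given by (∗) for $j$. Define $\theta^{\sigma,\tau}$ by letting $A_{j-1}$ follow $\theta^\sigma$, letting $A_j$ follow $\tilde\theta^\tau$, and letting all other agents follow $\theta$.

We check that $y_1,\dots,y_j$ along $\theta^{\sigma,\tau}$ do not depend on $\tau$. Let $l\le j$, and suppose that $y_1,\dots,y_{l-1}$ along $\theta^{\sigma,\tau}$ are the same as along $\theta$. They are also the same along $\theta^\sigma$ and $\tilde\theta^\tau$. So the $l$th encoder of each agent receives exactly the inputs that it receives along the trajectory this agent is following, and it produces the same output. Summing over the agents gives
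$$y_l[\theta^{\sigma,\tau}]=y_l[\theta^\sigma]+y_l[\tilde\theta^\tau]-y_l[\theta]=y_l[\theta^\sigma]. \tag{8}$$
For $l<j$ the right side equals $y_l[\theta]$, so the argument continues with $l+1$. Thus (8) holds for all $l\le j$.

Let $p^\sigma$ be the price at time $t_1$ along $\theta^\sigma$. By (7), the derivative of the price at $t_1$ along $\theta^{\sigma,\tau}$, with respect to $\tau$ at $\tau=0$, is a nonzero multiple of $\Phi(p^\sigma)$, where
$$\Phi(p)=\sum_{i\in A_j}\rho_i\,\phi_i\big(p,\theta_i(t_1)\big).$$
The function $\Phi$ does not depend on $\sigma$, because $A_j$ and $A_{j-1}$ are disjoint. Since $\rho\ne0$, it does not vanish identically on any subinterval of $I$.

By the induction hypothesis, $p^\sigma$ covers an interval as $\sigma$ ranges over any neighborhood of $0$. So there is an arbitrarily small $\sigma$ with $\Phi(p^\sigma)\ne0$. The family $\tau\mapsto\theta^{\sigma,\tau}$ through the regular trajectory $\theta^\sigma$ proves the claim for $j$.

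For $j=k$, two members of the family have the same averages and different prices at $t_1$. Extend them to excursions. The supply of agent $N$ is strictly increasing in the price, so the two values of $x_N^*(t_1)$ differ. ∎

*Remark 1:* The time $t_s$ and the state at $t_s$ are arbitrary, and the two signals can share their entire past. Suppose that real trackers are used and are exact from some time on. Taking $t_s$ later than that time shows that their transients cannot help agent $N$.

### C. The Minimal Number of Trackers

*Theorem 3:* In each of the three cases, the following statements hold.

1. We have
$$\min\{r,\lfloor N/2\rfloor\}\le K\le\min\{r,2N\}. \tag{9}$$
In particular, $K=r$ whenever $N\ge2r$.
2. Let $k<\min\{r,\lfloor N/2\rfloor\}$, and let $C$ be as in Theorem 2. Consider a cascade with $k$ trackers whose encoders do not depend explicitly on $t$. Let its readouts be time-invariant finite-dimensional systems driven by $\pi_i$ and $y$, with locally Lipschitz dynamics and continuous output maps. If all states remain in one compact set for all admissible coefficients, then $\hat x(t)-x^*(t)\not\to0$ for some admissible coefficients.

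*Proof:* 1) Theorem 1 gives $K\le r$. Also $K\le2N$, since each agent can broadcast $a_i$ and $c_i$ through two trackers to which the other agents contribute zero.

Now let $k<\min\{r,\lfloor N/2\rfloor\}$, and apply Theorem 2 at $t_s=0$. Agent $N$ has the same information along both excursions up to $t_1$, so its readout is wrong at $t_1$ for at least one of them. Keep that excursion, and repeat at $t_s=2,4,\dots$ The resulting signal is admissible and produces errors at arbitrarily late times.

2) Suppose that the error tends to zero for all admissible coefficients. For each $\epsilon>0$, there is a finite concatenation of excursions after which every further excursion is tracked with error at most $\epsilon$. Otherwise we could keep appending excursions with error above $\epsilon$, contradicting convergence.

Let $Z_\epsilon$ be the joint state of the encoders and readouts at the end of this concatenation. Let $Z$ be a limit point of $Z_\epsilon$ as $\epsilon\to0$. By time invariance, boundedness, and continuous dependence on initial states, every excursion started from $Z$ has a solution and is tracked with zero error. This contradicts Theorem 2 applied to the encoder part of $Z$. ∎

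*Corollary 1:* The following statements hold.

1. For $N\ge4$, $K=1$ if and only if $f$ is quadratic and the weights are as in Case 1 or Case 2. For quadratic $f$ in Case 3, $K=2$.
2. Suppose that $\inf f''>0$. In Cases 2 and 3, $K\ge\lfloor N/2\rfloor$ unless $f$ is quadratic.
3. Suppose that $\inf f''>0$. In Case 1, $K\ge\lfloor N/2\rfloor$ unless
$$s'(p)=\kappa_0+\sum_{l=1}^n\kappa_l\cos(\nu_lp+\varphi_l) \tag{10}$$
for some $n\ge0$, with all $\kappa_l>0$ and distinct $\nu_l>0$. For such costs, $K=2n+1$ whenever $N\ge4n+2$.

*Proof:* 1) For $N\ge4$, (9) shows that $K=1$ if and only if $r=1$. If $r=1$, then $s'$ is a multiple of some $e^{\lambda p}$, and $\lambda=0$ because $s$ is onto. Lemma 5 and (9) give the rest.

2) Here $s'$ is bounded. If $s$ is a polynomial, it is therefore affine. Apply Lemma 5 and (9).

3) If $r<\infty$, then $s'$ is an exponential polynomial that is bounded on $\mathbb R$, and hence a trigonometric polynomial. Its constant term is positive because $s$ is increasing and unbounded. This gives (10). The translates of (10) span the constant function and the $2n$ functions $\cos\nu_lp$ and $\sin\nu_lp$, so $r=2n+1$. ∎

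The following remarks show why the main hypotheses are needed.

*Remark 2 (Time variation):* For constant coefficients, one tracker suffices for every $f$. Let $v_i=s((P\sin t-c_i)/a_i)$. The average equals $b/N$ exactly when $P\sin t=p^*$, so the price is known after one period. Theorem 3 says that arbitrarily slow variation destroys every such scheme with fewer than $\min\{r,\lfloor N/2\rfloor\}$ trackers.

*Remark 3 (Absence of loops):* Let $a_i=1$, and let the agents share a state $\hat p$ governed by
$$y_1=\frac1N\sum_is'(\hat p-c_i),\qquad y_2=\frac1N\sum_i\big(s'(\hat p-c_i)\dot c_i-s(\hat p-c_i)\big),\qquad\dot{\hat p}=\frac{y_2+b/N}{y_1}.$$
The excess supply $e=S(\hat p,t)-b/N$ satisfies $\dot e=-e$. This is the prediction–correction law of [2], in the spirit of [5]. It is smooth and time invariant, and it tracks asymptotically with two averages for every $f$. By Theorem 3, when $r=\infty$ its loop cannot be replaced by a bounded time-invariant cascade whose size is independent of $N$.

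*Remark 4 (Time invariance in part 2):* The inputs $v_i=(1+t)^{-1}s((P\sin t^2-c_i)/a_i)$ have bounded derivatives. Whenever $(1+t)y=b/N$, the current price equals $P\sin t^2$, and the gaps between such instants tend to zero. One tracker therefore gives asymptotic tracking if the design may use ever faster and weaker probes. It does not give exact tracking.

## IV. Examples

The three scenarios below are worked out exactly. A bar denotes a network average.

In scenario I, $f(x)=x^2/2$, and
$$p^*=\frac{b/N+\overline{c/a}}{\overline{1/a}}.$$
With identical weights the denominator is known locally, and with constant weights it has to be learned only once. With nonidentical time-varying Hessians and $N\ge4$, no smooth finite-dimensional encoders can merge the numerator and denominator into one tracker while keeping exact tracking.

In scenario II, $s(p)=p-\varepsilon\sin p$ with $0<\varepsilon<1$. The marginal cost $f'(x)$ is then the solution $p$ of Kepler's equation $x=p-\varepsilon\sin p$, and $(1+\varepsilon)^{-1}\le f''\le(1-\varepsilon)^{-1}$. For $a_i=1$, the price solves
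$$p-\bar c-\varepsilon\big(\overline{\cos c}\,\sin p-\overline{\sin c}\,\cos p\big)=b/N.$$
Three trackers suffice in Case 1, and for $N\ge6$ two do not. In Cases 2 and 3, the same cost needs at least $\lfloor N/2\rfloor$.

In scenario III, $f(x)=x^2/2+\varepsilon x^4$ with $\varepsilon>0$. Then $s'(p)\to0$ as $|p|\to\infty$, so $s'$ is not of the form (10). At least $\lfloor N/2\rfloor$ trackers are needed in all three cases, however small $\varepsilon$ is.

## V. Conclusion

For the costs in (2), the number of averages that a smooth finite-dimensional feedforward design needs for exact tracking is $r$ once $N\ge2r$. Cascading, derivatives, clocks, and memory do not reduce it. Among uniformly strongly convex costs with nonidentical weights, only quadratic costs keep this number bounded as the network grows. When $r=\infty$, the growth is linear in $N$, but (9) leaves the constant undetermined. Nonsmooth encoders and several coupled resources are not covered.

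## Appendix A: Proof of Lemma 2

We use induction on $j$. For $j=0$, add $\sigma\chi$ to $u_1$ and solve the state equation. For small $\sigma$ the solution exists on $[t_0,t_1]$ and is smooth in $(t,\sigma)$. Its jet at $t_0$ is unchanged because $\chi$ is flat there.

Let $j\ge1$, put $n=\dim\xi$, and shrink the given open set to a box. Let $g_0=h_1$, and let $g_{l+1}$ be the total time derivative of $g_l$. If $g_l$ depends only on $\xi$ and derivatives of $w$, then $g_{l+1}$ depends only on these and on $u$. Below, $\bar w$ includes as many derivatives of $w$ as needed. There are two possibilities.

*a) The functions $g_0,\dots,g_n$ are all independent of $u$ on the box.* Let $l\le n$ be the least index for which the gradients $\partial_\xi g_0,\dots,\partial_\xi g_l$ are linearly dependent at every point of the box. Pass to a neighborhood of a point where the first $l$ gradients are independent. There $g_0,\dots,g_{l-1}$ form part of a coordinate system for $\xi$, with $\bar w$ as a parameter. After shrinking again, $g_l=\Gamma(g_0,\dots,g_{l-1},\bar w)$ for a smooth function $\Gamma$.

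Along every trajectory in this neighborhood, $h_1$ solves
$$h_1^{(l)}=\Gamma(h_1,\dots,h_1^{(l-1)},\bar w).$$
It is therefore determined by $w$ and the jet at $t_0$. Apply the induction hypothesis to $h_2,\dots,h_j$ inside the neighborhood. For small $\sigma$ the resulting family stays in the neighborhood, so it also preserves $h_1$.

*b) There is a first $l$ for which $g_l$ depends on $u$.* After relabeling, $\partial g_l/\partial u_1\ne0$ at some point. Near that point, solve $v=g_l(\xi,u,\bar w)$ for
$$u_1=\psi(\xi,u_2,\dots,u_q,v,\bar w).$$
Substitution gives a system of the same form. It has $q-1$ inputs $u_2,\dots,u_q$, the further input $(v,w)$, and the $j-1$ outputs $h_2,\dots,h_j$.

Differentiating the relations $v=g_l$ and $u_1=\psi$ gives mutually inverse continuous maps between open sets of old and new jets. These maps carry trajectories to trajectories. Apply the induction hypothesis to the new system and transfer the result back. Along the resulting family, $h_1^{(l)}=v$ and the jet at $t_0$ are unchanged, so $h_1$ is unchanged. The component changed by $\sigma\chi$ is one of $u_2,\dots,u_q$. ∎

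## Appendix B: Proof of Lemma 3

For $t\in(t_s,t_s+1)$ and $u\in\mathcal U$, let $E(t,u)$ be the linear space of first-order variations of $\xi(t)$ caused by smooth variations of $u$ that vanish near $t_s$. Choose $(\bar t,\bar u)$ for which its dimension $n$ is maximal. Choose variations $\beta_1,\dots,\beta_n$ that produce a basis of $E(\bar t,\bar u)$.

The map
$$(t,\sigma)\mapsto\xi\Big(t;\ \bar u+\sum_l\sigma_l\beta_l\Big)$$
is an immersion near $(\bar t,0)$, because the time coordinate is $1$ in $\dot\xi$ and $0$ in every variation. Let $M$ be the image of a small neighborhood of $(\bar t,0)$.

By maximality of $n$, the $\sigma$-derivatives span the corresponding space $E$ at every point of $M$. This space is closed. It contains each column of $B$, as the limit of responses to variations of unit integral concentrated just before $t$. So the columns of $B$ are tangent to $M$. Since $\dot\xi=F_0+Bu$ is tangent to $M$, so is $F_0$.

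Now take a jet in the given open set. Its state is reached at some time $t$ by one of the inputs defining $M$. Using a cutoff, modify that input on $(t-\epsilon,t+\epsilon)$ so that it remains in $\mathcal U$ and the finitely many relevant derivatives at $t$ take the prescribed values. For small $\epsilon$, the modified trajectory stays in $M$ on this interval by tangency. Its state at $t$ tends to the prescribed state as $\epsilon\to0$. Its jet at $t$ therefore lies in the open set for small $\epsilon$, and by continuity it remains there on an interval $[t_0,t_1]$. ∎
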